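# How many paths does a transfer function of a consensus system need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer function between two agents of a consensus system is a sum of one term for each path joining them, and a directed graph with $N$ nodes can have more than $(N-2)!$ such paths. This paper asks how few paths can produce the same transfer function, up to a positive gain, in a directed network of any size. For identical SISO agents, $N-1$ paths always suffice and $\Omega(N/\ln N)$ can be necessary. For stable single-integrator networks and relative $\mathcal H_\infty$ error $\varepsilon$, the worst-case number is $\Theta(\varepsilon^{-2}\ln N)$. This holds for $N^{-\alpha}\le\varepsilon\le\varepsilon_\alpha$, for every fixed $\alpha<1/4$ and a constant $\varepsilon_\alpha>0$. Random sampling of paths is therefore optimal up to a constant factor in this range, even against arbitrarily large networks with cycles.

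## I. Introduction

The response of one agent in a network to an input at another agent depends on the paths between them. The relation between these paths and the zeros of the transfer function was studied in [2], [3]. Herman, Martinec and Sebek [1] gave a product form for identical agents of any order. They also expressed the single-integrator numerator through the Laplacian. With one path, it is a multiple of the characteristic polynomial of a principal submatrix [1, Thm. 8]. In general, it is a sum of such polynomials, one for each path [1, Thm. 9].

That sum has $\lfloor e(N-2)!\rfloor$ terms for a complete graph with $N\ge3$ nodes. It is natural to try to shorten it by passing to another network with the same behavior. We put no limit on the number of agents in the new network. This separates the question from model reduction, where agents are merged (see, e.g., [4]), and it rules out lower bounds based on counting parameters.

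The closest earlier results concern phase-type distributions, which include the normalized impulse responses of stable single-integrator networks. Cumani [5] showed that an acyclic representation of order $n$ can be replaced by a mixture of at most $n$ series connections. Sparse representations with feedback are studied in [6], [7]. Passage times of skip-free chains are known to be infinitely divisible [8], [9]. We know of no earlier lower bound that grows with $N$ for the number of paths in realizations with cycles and unrestricted order.

The main results are:

1. A network with $N$ nodes and input-output distance $\delta$ is equivalent, up to a gain, to one with at most $N-\delta$ paths. Some networks need $\Omega(N/\ln N)$ paths (Theorem 4).
2. For stable single-integrator networks, $O(\varepsilon^{-2}\ln N)$ paths give relative $\mathcal H_\infty$ error $\varepsilon$. A lower bound matches this in both parameters when $N^{-\alpha}\le\varepsilon\le\varepsilon_\alpha$ and $\alpha<1/4$ (Theorem 6).
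3. In the peak-to-peak gain, a fixed small error can already require $N^{2\alpha}$ paths, for any $\alpha<1/4$ (Corollary 8).

The lower bounds are the main contribution. The upper bounds combine Carathéodory's theorem and Maurey's sampling method [10] with a realization lemma. In the exact problem, a factor $\ln N$ between the bounds remains open.

*Notation.* The imaginary unit is $j$, and $e_i$ is a canonical basis vector. The principal submatrix of $L$ on an index set $U$ is $L_U$, and an empty determinant equals one. For a summable $f$ on $\mathbb Z$ we put $\hat f(\theta)=\sum_n f(n)e^{jn\theta}$. The $n$th Fourier coefficient of a function $u$ on the circle is $u_n$, and $\|u\|_\tau$ is taken with respect to $d\theta/2\pi$.

## II. Graph theory

Let $\mathcal G$ be a directed graph with node set $V$, $|V|=N$. An arc from $k$ to $i$ has weight $a_{ik}>0$. The Laplacian $L$ has off-diagonal entries $-a_{ik}$ and zero row sums. Its nonzero eigenvalues have positive real parts. A *leader* is a node without incoming arcs.

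A *network* is such a graph with a controlling node $c$ and an observing node $o\ne c$ reachable from $c$. A *path* always means a directed path from $c$ to $o$ without repeated nodes. Its weight $\vartheta(\pi)$ is the product of its arc weights. The length of a shortest path is $\delta$. Put

$$\Phi(s)=e_o^T(sI+L)^{-1}e_c .$$

**Lemma 1** ([1, Thm. 9]). *We have $\Phi=\sum_\pi\Phi_\pi$, summed over all paths, where*

$$\Phi_\pi(s)=\vartheta(\pi)\,\frac{\det(sI+L_{V\setminus\pi})}{\det(sI+L)}. \tag{1}$$

## III. System model

All agents have the same nonconstant open-loop transfer function $M(s)$ and obey $y=M(s)(-Ly+e_cr_c)$. The transfer function from $r_c$ to $y_o$ is

$$T_{co}(s)=\Phi(1/M(s)).$$

In particular, $\Phi$ is the transfer function for single integrators.

Two networks are *equivalent* if their functions $\Phi$ differ by a positive constant factor. This happens exactly when their transfer functions $T_{co}$ differ by such a factor for one agent model, and then they do so for all agent models.

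A network is *stable* if $\Phi$ has no pole at the origin. In that case we write $F=\Phi/\Phi(0)$. Since $e^{-tL}\ge0$, the function $F$ is the Laplace transform of a probability measure $\mu$ on $[0,\infty)$. Hence $\|F\|_\infty=1$.

### A. Problem statement

Given a network, find an equivalent one with as few paths as possible. Given a stable network, find a stable one with as few paths as possible such that

$$\|\tilde F-F\|_\infty\le\varepsilon. \tag{2}$$

The new network may have any size and any positive weights. We denote by $p_\varepsilon(N)$ the worst-case number of paths needed for (2), over stable networks with at most $N$ nodes. Allowing a free gain in front of $\tilde F$ would change $\varepsilon$ by at most a factor of two.

Our examples use chains of agents. If $X$ is a sum of $k$ independent exponential variables, each with mean $t/k$, the Chernoff bound gives

$$\Pr(|X-t|>xt)\le2e^{-kx^2/4},\qquad0<x\le1. \tag{3}$$

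## IV. Transfer functions of individual paths

A random variable is *infinitely divisible* if, for every $r$, it has the law of a sum of $r$ independent, identically distributed variables. The lower bounds use no other property of the new network than the following one.

**Lemma 2.** *In a stable network, each $F_\pi=\Phi_\pi/\Phi_\pi(0)$ is the Laplace transform of an infinitely divisible law $\mu_\pi$ on $[0,\infty)$. Moreover, $\mu=\sum_\pi\alpha_\pi\mu_\pi$, where the numbers $\alpha_\pi=\Phi_\pi(0)/\Phi(0)$ are positive and sum to one.*

*Proof.* For $s>0$ we have $0<\Phi_\pi(s)\le\Phi(s)\le\Phi(0)$. Differentiating (1) gives

$$-\frac{d}{ds}\ln\Phi_\pi(s)=\int_0^\infty e^{-st}\left(\operatorname{tr}e^{-tL}-\operatorname{tr}e^{-tL_{V\setminus\pi}}\right)dt .$$

Choose $\lambda$ with $\lambda I-L\ge0$ entrywise and expand $e^{t(\lambda I-L)}$ in powers. The expansion shows that the difference of traces is nonnegative. Thus $\Phi_\pi$ decreases, $0<\Phi_\pi(0)<\infty$, and $-\ln F_\pi$ vanishes at zero and has a completely monotone derivative. These last two properties characterize the transforms of infinitely divisible laws on $[0,\infty)$ [11, Sec. XIII.7]. The mixture formula follows from Lemma 1. ∎

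Deleting arcs changes the denominator in (1), so we cannot select terms by passing to a subgraph. A larger network does allow it.

**Lemma 3.** *Let $\pi_1,\dots,\pi_p$ be distinct paths and let $\beta_1,\dots,\beta_p>0$. There is a network with exactly $p$ paths and at most $pN^2+1$ nodes whose function $\tilde\Phi$ is a positive multiple of $\sum_i\beta_i\Phi_{\pi_i}$.*

*Proof.* Let $U$ be the set of nodes reachable from $c$. By block triangularity, $V$ and $L$ can be replaced by $U$ and $L_U$ in (1). For $v\in W\subseteq U$, put

$$\Gamma_v^W=\left[(sI+L_W)^{-1}\right]_{vv}=\frac{\det(sI+L_{W\setminus\{v\}})}{\det(sI+L_W)}.$$

If $\pi$ has inner nodes $v_1,\dots,v_k$, the determinants telescope, as in the formula for loop-erased random walks [12, Ch. 9]:

$$\Phi_\pi=\vartheta(\pi)\,\Gamma_c^U\,\Gamma_o^{U\setminus\{c\}}\prod_{i=1}^k\Gamma_{v_i}^{U\setminus\{c,o,v_1,\dots,v_{i-1}\}}. \tag{4}$$

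We realize each factor by a module with one *port*. For $\Gamma_c^U$ we use a copy of $\mathcal G$ with port $c$, which receives the external input.

For every other factor $\Gamma_v^W$, all nodes of $W$ are reachable from $c\notin W$. So $L_W$ is a nonsingular M-matrix and $x=L_W^{-1}\mathbf 1>0$. With $X=\operatorname{diag}(x)$, the matrix $X^{-1}L_WX$ has nonpositive off-diagonal entries and row sums $1/x_u>0$. Its resolvent has the same diagonal as that of $L_W$. It is therefore the Laplacian block of a copy of $W$ in which node $u$ receives total weight $1/x_u$ from outside.

We feed the port $v$ by arcs of total weight less than $1/x_v$. All remaining outside weight comes from one common leader, whose output is zero. The output of the port is then $\Gamma_v^W$ times the weighted sum of the outputs feeding it.

The first two factors in (4) do not depend on $\pi$, so we use one module for each. For each $\pi_i$, we join their ports by a series connection of the modules of its inner nodes, or by a single arc if it has none. We choose small connecting weights whose product along the $i$th route is proportional to $\beta_i\vartheta(\pi_i)$. The observing node is the port of $\Gamma_o^{U\setminus\{c\}}$.

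The transfer function is as required. A path can enter and leave a module only at its port, so there are exactly $p$ paths. The number of nodes is at most $1+2N+pN(N-2)\le pN^2+1$. ∎

## V. Exact realization

**Theorem 4.**

(i) *Every network with $N$ nodes is equivalent to one with at most $N-\delta$ paths and at most $N^3$ nodes.*

(ii) *There is $C_0>0$ such that, for all large $N$, some stable acyclic network with at most $N$ nodes is equivalent to no network with fewer than $C_0N/\ln N$ paths.*

Part (ii) rests on the fact that an infinitely divisible law confined to narrow, widely separated intervals must favor one of them. Put $t_k=30^k$, $J_k=[0.9t_k,1.1t_k]$ and $J=J_1\cup\dots\cup J_K$.

**Lemma 5.** *For every infinitely divisible $X\ge0$ there is $k\le K$ with*

$$\Pr(X\in J_k)+3K\Pr(X\notin J)\ge3/64 .$$

*Proof.* Let $\zeta=\Pr(X\notin J)$. We may assume $K\zeta<1/64$. Write $X=Y+Y'$ with $Y,Y'\ge0$ independent and identically distributed, and let $y$ be a median of $Y$. Put $J'_k=[0.85t_k,1.1t_k]$.

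If $Y>22y$, $Y'\le y$ and $X\in J_k$, then $y<t_k/20$, and so $Y\in J'_k$. Since $\Pr(Y'\le y)\ge1/2$, it follows that

$$\Pr\Big(Y>22y,\ Y\notin\bigcup_kJ_k'\Big)\le2\zeta .$$

The interval $J'_k+J'_k$ misses $J$, so $\sum_k\Pr(Y\in J'_k)^2\le\zeta$. By the Cauchy–Schwarz inequality,

$$\Pr(Y>22y)\le2\zeta+\sqrt{K\zeta}<1/4 .$$

Hence $\Pr(y\le Y\le22y)\ge1/4$ and $\Pr(2y\le X\le44y)\ge1/16$. The interval $[2y,44y]$ meets at most one $J_k$, because $27/1.1>22$. So some $J_k$ has probability at least $1/16-\zeta\ge3/64$. ∎

*Proof of Theorem 4.* (i) The numerators in (1) have degree at most $N-1-\delta$, so they lie in a space of dimension $N-\delta$. By Carathéodory's theorem for cones, their sum is a positive combination of at most $N-\delta$ of them. Now apply Lemma 3.

(ii) Let $m=\lceil1600\ln(768N)\rceil$ and $K=\lfloor(N-3)/m\rfloor$. Connect a leader to $c$ with weight $m$. From $c$, start $K$ chains of $m$ nodes each, and give all arcs of the $k$th chain the weight $m/t_k$. Connect the last node of each chain to $o$ with weight $m/K$. Then

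$$F(s)=\Big(\frac m{s+m}\Big)^2\frac1K\sum_{k=1}^K\Big(1+\frac{st_k}m\Big)^{-m}.$$

The two exponential delays of rate $m$ sum to more than $t_1/20$ with probability at most $2e^{-3m/4}$. Together with (3) for $x=1/20$, this shows that the $k$th term of the mixture has mass at most

$$\zeta_0=3e^{-m/1600}\le1/(256K)$$

outside $J_k$.

An equivalent network with $p$ paths has the same measure $\mu$. Apply Lemma 5 to each of its laws $\mu_\pi$, and let $\Omega$ be the union of the at most $p$ intervals selected. Averaging with the weights $\alpha_\pi$ gives

$$\frac3{64}\le\mu(\Omega)+3K\mu(\mathbb R\setminus J)\le\frac pK+4K\zeta_0\le\frac pK+\frac1{64}.$$

Thus $p\ge K/32$. ∎

## VI. Approximate realization

For approximation, the dependence on $N$ becomes logarithmic, and the order of growth can be determined. This is the main theorem of the paper.

**Theorem 6.**

(i) *For $N\ge2$ and $0<\varepsilon<1$,*
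$$p_\varepsilon(N)\le\lceil16\,\varepsilon^{-2}\ln(30N)\rceil .$$

(ii) *For every $0<\alpha<1/4$ there are $C_\alpha,\varepsilon_\alpha>0$ such that*
$$p_\varepsilon(N)\ge C_\alpha\,\varepsilon^{-2}\ln N\qquad\text{whenever }N^{-\alpha}\le\varepsilon\le\varepsilon_\alpha .$$
*The lower bound holds for a unidirectional chain in which some nodes are also connected to the observing node.*

Part (ii) is proved in the appendix. Some restriction on $\varepsilon$ is unavoidable, since Theorem 4(i) excludes $\alpha\ge1/2$.

*Proof of (i).* Let $g(s)$ be $\det(sI+L)$ with its roots at zero removed. It is a Hurwitz polynomial of degree at most $N$. By Lemma 2, every $F_\pi$ is a proper rational function with denominator $g$, and $\|F_\pi\|_\infty=1$.

Put $B(s)=g(-s)/g(s)$. Bernstein's inequality for rational functions [13], mapped from the disc to the half-plane, states that

$$|u'(j\omega)|\le|B'(j\omega)|\,\|u\|_\infty$$

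for every proper rational $u$ with denominator $g$. We have $\int|B'(j\omega)|\,d\omega\le2\pi N$. So there are $7N$ frequencies $\omega_k$ such that every $\omega$ is within distance $1/2$ of one of them, with distance measured by $|B'(j\omega)|\,d\omega$. Consequently

$$\|u\|_\infty\le2\max_k|u(j\omega_k)|. \tag{5}$$

Draw $p$ paths independently with probabilities $\alpha_\pi$, and put $\tilde F=p^{-1}\sum_iF_{\pi_i}$. Its expectation is $F$. Hoeffding's inequality, applied to the real and imaginary parts, gives

$$\Pr\big(|\tilde F(j\omega_k)-F(j\omega_k)|>\varepsilon/2\big)\le4e^{-p\varepsilon^2/16}.$$

For the stated $p$, these $7N$ probabilities sum to less than one. By (5), some sample satisfies (2). Lemma 3 realizes it with at most $p$ paths. ∎

The approximation carries over to passive agents of any order.

**Corollary 7.** *The network from Theorem 6(i) satisfies*
$$\big\|\tilde T_{co}/\tilde\Phi(0)-T_{co}/\Phi(0)\big\|_\infty\le\varepsilon$$
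*simultaneously for all positive real agent models $M$.*

*Proof.* The function $1/M$ maps the open right half-plane into the closed one, where $|\tilde F-F|\le\varepsilon$. ∎

The logarithmic bound fails for the peak-to-peak gain, which is the $L^1$ norm of the impulse response.

**Corollary 8.** *For every $0<\alpha<1/4$ there is $\gamma>0$ with the following property. For all large $N$, there is a stable network with at most $N$ nodes such that any stable network approximating its $F$ within $\gamma/2$ in peak-to-peak gain has at least $N^{2\alpha}$ paths.*

The proof follows that of Theorem 6(ii) in the appendix.

## VII. Illustrative example

Connect a leader to $c$ with weight one, and place three layers of two nodes between $c$ and $o$. The nodes of the first layer receive weight one from $c$. Each node of the other two layers receives weight $1/2$ from both nodes of the preceding layer. The node $o$ receives weight $4/9$ from both nodes of the last layer and $1/9$ from $c$. There are nine paths, and

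$$F(s)=\frac1{9(s+1)^2}+\frac8{9(s+1)^5}=\frac{(s+3)(s^2+3)}{9(s+1)^5}.$$

The eight long paths have the same term (1), so Lemma 3 gives an equivalent network with two paths. One path is not enough, whatever the number of agents. Indeed, $F(j\sqrt3)=0$, while the transform of an infinitely divisible law has no zeros on the imaginary axis.

## VIII. Conclusion

The path expansion of [1] can always be shortened to $N-\delta$ terms. No change of network can shorten it to $o(N/\ln N)$ terms in the worst case. For stable single-integrator networks and relative $\mathcal H_\infty$ error $\varepsilon$, the worst-case length is $\Theta(\varepsilon^{-2}\ln N)$ in the range of Theorem 6.

The logarithmic gap in Theorem 4 is not closed here, and neither is the range of errors at or below $N^{-1/4}$. Our realizations are directed and may have more nodes than the original network. The lower bounds apply equally to undirected or smaller realizations, but we do not claim the upper bounds for them.

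## Appendix: Proof of Theorem 6(ii)

We build a network whose measure $\mu$ consists of about $\varepsilon^{-2}\ln N$ narrow pulses. The pulse positions are chosen so that any approximant must reproduce most pulses individually, and so that each path must put a fixed share of its mass on one pulse or outside all of them.

The proof uses Riesz products, together with a device going back to Drury [14] for controlling mass outside a lacunary set. It also uses an encoding argument in the spirit of [15]. Two technical lemmas come first.

An *$r$-cube* is a set $\{x_0+\sum_{i\in A}d_i:A\subseteq\{1,\dots,r\}\}$, where $x_0$ is an integer and $d_1,\dots,d_r$ are nonzero integers, not necessarily distinct. Write $I_x=[x-\frac1{10},x+\frac1{10}]$ and $I_\Sigma=\bigcup_{x\in\Sigma}I_x$.

**Lemma 9.** *Let $r\ge2$, and let $\Sigma\subset\mathbb Z$ be finite, nonempty and free of $r$-cubes. For every infinitely divisible $X$ there is $x\in\Sigma$ with*

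$$\Pr(X\in I_x)+\Pr(X\notin I_\Sigma)\ge(2r)^{-r-1}.$$

*Proof.* Let $\zeta=\Pr(X\notin I_\Sigma)$. We may assume $\zeta\le2^{-r-1}$. Write $X=X_1+\dots+X_r$ with independent, identically distributed terms, and take independent copies $X_i'$. Each of the $2^r$ sums

$$Y_A=\sum_{i\in A}X_i'+\sum_{i\notin A}X_i$$

has the law of $X$. With probability at least $1/2$, every $Y_A$ lies within $1/10$ of a point $x_A\in\Sigma$.

On this event, for $i\notin A$, the integer $x_{A\cup\{i\}}-x_A$ is within $1/5$ of $X_i'-X_i$. It therefore equals a number $d_i$ that does not depend on $A$. Since $\Sigma$ contains no $r$-cube, some $d_i$ is zero. It follows that

$$\Pr(|X_1-X_1'|\le1/5)\ge1/(2r).$$

So $X_1$ lies in some interval of length $2/5$ with probability at least $1/(2r)$. Then $X$ lies in some interval of length $2r/5$ with probability at least $(2r)^{-r}$. That interval meets at most $r$ of the $I_x$. Hence $\zeta+r\max_x\Pr(X\in I_x)\ge(2r)^{-r}$, which gives the claim. ∎

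We use Bourgain's theorem on $\Lambda(p)$ sets [16]. For every $\tau>2$ there is a constant $A_\tau$ such that, for every $Q$, some set $\Lambda\subseteq\{0,\dots,Q-1\}$ with $|\Lambda|\ge Q^{2/\tau}$ satisfies $\|\hat f\|_\tau\le A_\tau\|\hat f\|_2$ for all $f$ supported on $\Lambda$. By duality, with $\sigma=\tau/(\tau-1)\in(1,2)$,

$$\sum_{n\in\Lambda}|u_n|^2\le A_\tau^2\|u\|_\sigma^2\qquad\text{for all }u\in L^\sigma. \tag{6}$$

**Lemma 10.** *For every $0<\eta\le1/2$ there is $r\ge2$ such that the following holds for every $0<\beta<1$. There are $\chi\in(0,1]$ and $q_0$ such that, for all integers $q\ge q_0$ and $Q=\lceil q^{1+2\eta}\rceil$, some set $S\subseteq\{0,\dots,Q-1\}$ of size $q$ has these properties:*

(a) *$S$ contains no $r$-cube.*

(b) *Let $\nu\ge0$ be a function on $\{-2Q,\dots,2Q\}$ with $\sum_n\nu(n)\le2q$ and $\|\hat\nu-\hat1_S\|_1\le\chi\sqrt q$. Then $|\nu(n)-1|\le\beta$ for all but at most $\beta q$ points $n\in S$.*

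*Proof.* Take $\Lambda$ as above with $2/\tau=(1+\eta)/(1+2\eta)$. Then $|\Lambda|\ge q^{1+\eta}$ and $Q\le q^2$. Let $S$ be a uniformly random $q$-element subset of $\Lambda$. Any $k$ given integers all belong to $S$ with probability at most $q^{-\eta k}$. We show that (a) and (b) each hold with probability tending to one as $q\to\infty$.

(a) Fix an integer $k>4/\eta$ and put $r=k^2$. By moving $x_0$, we can make all generators $d_i$ of a cube positive. Among $r$ generators, either $k$ are equal or $k$ are distinct.

In the first case the cube contains an arithmetic progression with $k+1$ terms. The expected number of these in $S$ is at most $q^{4-\eta k}$.

In the second case it contains a $k$-cube with distinct positive generators. Such a cube has at least $k(k+1)/2$ points, so the expected number in $S$ is at most $q^{2(k+1)-\eta k(k+1)/2}$. Both expectations tend to zero.

(b) Put $H=36/(\eta\beta)$. We will choose $R$ and then $\chi$, depending only on $\eta$ and $\beta$.

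Given $\nu$, let $\kappa=H\lfloor\nu/H\rfloor$. This is a sum of at most $2q/H$ point masses of size $H$. For $q\ge5$, it belongs to a family, independent of $S$, with at most

$$(4Q+2)^{2q/H}\le q^{\eta\beta q/6}$$

members.

Let $\Pi$ be the radial projection of $\mathbb C$ onto the disc of radius $R\sqrt q$. For each $\kappa$ in the family, put

$$u^\kappa=\Pi\circ\hat\kappa,\qquad B_\kappa=\{n:|u_n^\kappa|>\beta/2\}.$$

Parseval's identity gives $|B_\kappa|\le4R^2q/\beta^2$. Therefore

$$\Pr\big(|S\cap B_\kappa|\ge\beta q/3\big)\le2^{4R^2q/\beta^2}q^{-\eta\beta q/3}.$$

By a union bound, with probability tending to one,

$$|S\cap B_\kappa|<\beta q/3\qquad\text{for every }\kappa\text{ in the family}. \tag{7}$$

Assume (7), and let $\nu$ be as in (b). Put $f=1_S-(\nu-\kappa)$. Since $0\le\nu-\kappa\le H$, we have

$$\|\hat f\|_2^2\le q+2Hq\le3Hq,\qquad\|\hat\kappa-\hat f\|_1=\|\hat\nu-\hat1_S\|_1\le\chi\sqrt q .$$

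The map $\Pi$ is 1-Lipschitz and bounded by $R\sqrt q$, and it changes $\hat f$ only where $|\hat f|>R\sqrt q$. Hence

$$\|u^\kappa-\Pi\circ\hat f\|_\sigma^\sigma\le(2R)^{\sigma-1}\chi\,q^{\sigma/2},\qquad\|\Pi\circ\hat f-\hat f\|_\sigma^\sigma\le3HR^{\sigma-2}q^{\sigma/2}.$$

As $\sigma<2$, we can take $R$ large and then $\chi$ small so that $A_\tau^2\|u^\kappa-\hat f\|_\sigma^2\le\beta^3q/12$. By (6), at most $\beta q/3$ points of $S$ have $|u_n^\kappa-f(n)|>\beta/2$.

Discard these points, the points of $B_\kappa$, and the at most $2q/H\le\beta q/3$ points where $\kappa\ne0$. At most $\beta q$ points of $S$ are discarded. At every other point of $S$,

$$|1-\nu(n)|=|f(n)|\le|u_n^\kappa|+\beta/2\le\beta .\qquad∎$$

**Proof of Theorem 6(ii).** Choose $0<\eta\le1/2$ such that

$$\xi=\tfrac12-2\alpha(1+2\eta)-\eta>0 .$$

Take $r$ from Lemma 10, and put $\gamma=(2r+2)^{-r-2}$ and $\beta=\gamma/8$. Take $\chi$ and $q_0$ from Lemma 10 for this $\beta$. All these constants depend only on $\alpha$. Set

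$$q=\Big\lfloor\Big(\frac{\beta\chi}{814\,\varepsilon}\Big)^2\Big\rfloor,\qquad K=\lfloor\eta\log_3N\rfloor .$$

By taking $\varepsilon_\alpha$ small, we make both $q$ and $N\ge\varepsilon_\alpha^{-1/\alpha}$ as large as needed. Let $S$ and $Q$ be given by Lemma 10. We will show that (2) forces at least $\gamma qK/4$ paths, which proves the theorem.

*Step 1: the network.* Put $D=20Q$ and

$$\Sigma=\{n+D3^b:\ n\in S,\ 1\le b\le K\}.$$

Then $|\Sigma|=qK$. Since $q\le N^{2\alpha}$, all points of $\Sigma$ are at most $t_*=21Q3^K\le42N^{1/2-\xi}$.

Let $\lambda=\lfloor N/(2t_*)\rfloor$. Form a chain from a leader through $c=v_1,v_2,\dots,v_{\lambda t_*}$, with all weights equal to $\lambda$. For each $x\in\Sigma$, connect $v_{\lambda x-1}$ to $o$ with weight $\lambda/|\Sigma|$. This stable network has at most $N$ nodes, and

$$F(s)=\frac1{|\Sigma|}\sum_{x\in\Sigma}\Big(\frac\lambda{s+\lambda}\Big)^{\lambda x}.$$

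By (3), the term indexed by $x$ has mass at most

$$2e^{-\lambda/(1600t_*)}\le N^{-\alpha}\le\varepsilon \tag{8}$$

outside $[x-\frac1{20},x+\frac1{20}]$. Here we used that $\lambda/t_*$ is at least a constant times $N^{2\xi}$.

The set $\Sigma$ contains no $(r+1)$-cube. To see this, write the points of such a cube as $n+Dm$, with $n\in S$ and $m$ a power of three. Since $D>2Q$, each generator determines its increments in $n$ and in $m$. A sum of two powers of three determines its terms, so at most one generator changes $m$. The other $r$ generators would give an $r$-cube in $S$.

*Step 2: discretization.* Let a stable network with $p$ paths and measure $\tilde\mu$ satisfy (2). Put

$$w(t)=2(1-10|t|)_+-(1-20|t|)_+ .$$

Then $0\le w\le1$, with $w=1$ for $|t|\le1/20$ and $w=0$ for $|t|\ge1/10$. Define

$$E_\theta(t)=\sum_{k\in\mathbb Z}e^{jk\theta}w(t-k).$$

Each triangle in $w$ has a nonnegative Fourier transform. Poisson summation therefore gives $E_\theta(t)=\sum_la_le^{j(\theta+2\pi l)t}$ with $\sum_l|a_l|\le3$.

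For a probability measure $\rho$ on $[0,\infty)$ and integers $m,n$, let

$$\rho^\sharp(m,n)=\int w(t/D-m)\,w(t-Dm-n)\,d\rho(t).$$

This is nonnegative, and it vanishes unless $m\ge0$ and $|n|\le2Q$. The integrands sum to at most one. Moreover,

$$\sum_{m,n}\rho^\sharp(m,n)e^{j(m\varphi+n\theta)}=\int E_{\varphi-D\theta}(t/D)\,E_\theta(t)\,d\rho(t).$$

The last integrand is a combination of exponentials $e^{j\omega t}$ whose coefficients have absolute sum at most nine. By (2), the integrals for $\tilde\mu$ and $\mu$ differ by at most $9\varepsilon$.

Let $\upsilon$ be the uniform distribution on $\{3,9,\dots,3^K\}\times S$. By (8), the $\ell^1$ distance between $\mu^\sharp$ and $\upsilon$ is at most $2\varepsilon$. Put

$$\Delta_m(\theta)=\sum_n\big(\tilde\mu^\sharp(m,n)-\upsilon(m,n)\big)e^{jn\theta}.$$

Then

$$\Big|\sum_m\Delta_m(\theta)e^{jm\varphi}\Big|\le11\varepsilon\qquad\text{for all }\varphi,\theta. \tag{9}$$

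*Step 3: separating the $K$ copies of $S$.* For complex numbers $|z_b|\le1/2$, the Riesz product

$$\prod_{b=1}^K\big(1+2\operatorname{Re}(z_be^{-j3^b\varphi})\big)$$

is nonnegative and has mean one. Let $G_z(m)$ be the mean of its product with $e^{jm\varphi}$. Then $|G_z|\le1$ and $G_z(3^b)=z_b$. Integrating (9) against the Riesz product gives

$$\Big|\sum_mG_z(m)\Delta_m(\theta)\Big|\le11\varepsilon. \tag{10}$$

An integer $m$ has at most one representation as a signed sum of distinct numbers from $\{3,\dots,3^K\}$. Let $\ell(m)$ be the number of terms in it, with $\ell(m)=\infty$ if there is none. If all $z_b$ equal $z\in(0,1/2]$, then $G_z(m)=z^{\ell(m)}$. Consider

$$\big(2^{-\ell(m)}-\tfrac12\big)^2=4^{-\ell(m)}-2^{-\ell(m)}+\tfrac14 .$$

This vanishes for $m=3^b$, $1\le b\le K$, and is at least $1/16$ for every other $m\ge0$. For those other $m$ we have $\upsilon(m,\cdot)=0$, and so $|\Delta_m(\theta)|\le\Delta_m(0)$. Apply (10) with $z=1/4$ and $z=1/2$, and (9) with $\varphi=0$, all at $\theta=0$. We obtain

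$$\sum_{m\notin\{3,\dots,3^K\}}|\Delta_m(\theta)|\le16\cdot\tfrac94\cdot11\varepsilon=396\varepsilon .$$

Now fix $\theta$, and choose $z_b$ so that $z_b\Delta_{3^b}(\theta)=\frac12|\Delta_{3^b}(\theta)|$. Then (10) yields

$$\sum_{b=1}^K|\Delta_{3^b}(\theta)|\le2(11+396)\varepsilon=814\varepsilon. \tag{11}$$

*Step 4: counting the paths.* Put $\nu_b(n)=qK\tilde\mu^\sharp(3^b,n)$. By (11) and the choice of $q$,

$$\frac1K\sum_{b=1}^K|\hat\nu_b(\theta)-\hat1_S(\theta)|\le814\varepsilon q\le\beta\chi\sqrt q\qquad\text{for every }\theta .$$

Apply Markov's inequality once after integrating over $\theta$, and once at $\theta=0$. All but at most $2\beta K$ of the $\nu_b$ then satisfy both hypotheses of Lemma 10(b).

Call a point $n+D3^b\in\Sigma$ *regular* if $|\nu_b(n)-1|\le\beta$. By Lemma 10(b), at most $3\beta qK$ points are not regular.

Write $\tilde\mu=\mu_1+\mu_2$, where $\mu_1$ is $\tilde\mu$ multiplied by the sum of the windows $w(t/D-3^b)\,w(t-D3^b-n)$ of the regular points. Both parts are nonnegative. The measure $\mu_1$ is supported on $I_\Sigma$ and gives each $I_x$ mass at most $2/(qK)$. Its total mass is at least $(1-3\beta)(1-\beta)$, so $\mu_2$ has mass at most $4\beta$.

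By Lemma 2, $\tilde\mu$ is a mixture of $p$ infinitely divisible laws. Apply Lemma 9 to each of them, with $r+1$ in place of $r$. Let $\Omega$ be the union of $\mathbb R\setminus I_\Sigma$ and the at most $p$ intervals selected. Every law in the mixture gives $\Omega$ mass at least $\gamma$. Therefore

$$\gamma\le\tilde\mu(\Omega)\le4\beta+\frac{2p}{qK}=\frac\gamma2+\frac{2p}{qK},$$

and $p\ge\gamma qK/4$. ∎

**Proof of Corollary 8.** Use the network of Step 1 with $\varepsilon=N^{-\alpha}$, and define $\Omega$ as in Step 4. The peak-to-peak error bounds $|\tilde\mu(\Omega)-\mu(\Omega)|$. By (8),

$$\gamma\le\tilde\mu(\Omega)\le\frac\gamma2+\frac p{|\Sigma|}+N^{-\alpha}.$$

Since $|\Sigma|$ has order $N^{2\alpha}\ln N$, we get $p\ge N^{2\alpha}$ for large $N$. ∎
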